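\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,hmargin=2cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\zerob}{\mathbf{0}}
\newcommand{\oneb}{\mathbf{1}}

\title[On the complexity of sublinear circuits]{On the complexity of sublinear circuits for the cube and the orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
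The reduced sublinear circuits of a finite support set index the irredundant decomposition of the conditional SAGE cone of a polyhedron. Naumann and Theobald gave partial criteria for sublinear circuits in terms of their supports and used them in enumerations for the cube $[-1,1]^n$ and the non-negative orthant. We establish limits for such criteria and enumerations when the dimension is part of the input.

For both sets, it is NP-complete to decide whether a given signed support carries a sublinear circuit. For the cube, all sublinear circuits can be listed in incremental polynomial time, but the reduced ones cannot be listed in output-polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. For the orthant, and also in the unconstrained case, the reduced circuits cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\maketitle

\section{Introduction}

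Fix a finite set $\cA\subset\R^n$, which we also regard as the matrix having the points of $\cA$ as its columns, and a convex set $X\subset\R^n$ with support function $\sigma_X(y)=\sup_{x\in X}y^Tx$. To each $\beta\in\cA$ belongs the cone
\[
 N_\beta=\{\nu\in\R^{\cA}\,:\,\oneb^T\nu=0,\ \nu_\alpha\ge0\text{ for all }\alpha\ne\beta\}.
\]
Following Murray, Naumann and Theobald \cite{mnt}, a vector $\nu^*\in N_\beta\setminus\{\zerob\}$ is a \emph{sublinear circuit}, or \emph{$X$-circuit}, if
\begin{enumerate}
\item $\sigma_X(-\cA\nu^*)$ is finite, and
\item no two-dimensional subcone of $N_\beta$ on which $\nu\mapsto\sigma_X(-\cA\nu)$ is linear contains $\nu^*$ in its relative interior.
\end{enumerate}
For $X=\R^n$ one obtains the simplicial circuits of the affine matroid of $\cA$, on which the non-negativity certificates of Reznick \cite{reznick} and of Iliman and de Wolff \cite{idw} are built.

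Sublinear circuits play the same role for constrained problems. A signomial $\sum_{\alpha\in\cA}c_\alpha\exp(\alpha^Tx)$ is called \emph{$X$-AGE} if it is non-negative on $X$ and at most one coefficient is negative. The sums of these signomials form the \emph{conditional SAGE cone} $C_X(\cA)$, see \cite{cs,mcw}. For a polyhedron $X$, this cone decomposes irredundantly into power cones, one for each \emph{reduced} $X$-circuit \cite{mnt}. To write down this decomposition, one has to find the reduced circuits. It was observed in \cite[Section~5]{mnt} that this task is difficult, and that the direct method needs Fourier--Motzkin elimination in high dimension.

Naumann and Theobald \cite{nt} approached the task through supports. They showed that the support does not determine a sublinear circuit, proved some necessary and some sufficient support conditions, and gave a necessary condition for reducedness. They then carried out enumerations for the orthant $\R^n_+$ and the cube $[-1,1]^n$. For the square and the $3\times3$ grid, they found $132$ circuits, of which $24$ are reduced. For the $4\times4$ grid the numbers are $980$ and $72$. There the criteria no longer suffice, and a computer calculation was used. This suggests two questions.
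\begin{enumerate}
\item Can the support conditions be completed to an efficient test for whether a signed support carries a circuit?
\item Can the reduced circuits be found at a cost polynomial in their own number and the input size, without passing through the much longer list of all circuits?
\end{enumerate}
In fixed dimension, brute force takes polynomial time for these sets. We show that in variable dimension both answers are negative, under standard complexity assumptions.

\subsection*{Contributions}
1. For the cube and for the orthant, it is NP-complete to decide whether a signed support carries a circuit, even for affinely independent $\cA\subset\{-1,0,1\}^n$. For the cube, we also determine the maximal number of circuits on one signed support. See Theorem~\ref{th:support} and Proposition~\ref{pr:multiplicity}.

2. All circuits for the cube can be listed in incremental polynomial time. In contrast, the reduced circuits for the cube cannot be listed in output-polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. If the negative index is prescribed, the weaker assumption $\mathrm P\ne\mathrm{NP}$ suffices. See Theorems~\ref{th:all}, \ref{th:fixed} and~\ref{th:cube} and Corollary~\ref{co:cube}.

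3. For the orthant, we construct supports whose reduced circuits are a short list with two or three terms, together with one circuit for each satisfying assignment of a given formula. Hence, for the orthant and also for $\R^n$, it is coNP-complete to decide whether a list of reduced circuits is complete. See Theorem~\ref{th:orthant} and Corollary~\ref{co:orthant}.
\smallskip

As a tool, we extend the necessary condition for reducedness in \cite[Theorem~6.2]{nt} to an exact one (Proposition~\ref{pr:exact}). In particular, a single given vector is easy to test.

We know of no earlier hardness results for sublinear circuits or reduced circuits. The closest work concerns general polyhedra. Listing the vertices of an unbounded polyhedron is NP-hard by Khachiyan, Boros, Borys, Elbassioni and Gurvich \cite{kbbeg}, and so is listing the vertices of a projection of a polytope, by Tiwary \cite{tiwary}. Reduced circuits are extreme rays of a projected cone as well, but of a special one: each generator has a single negative entry, and every point added to $\cA$ creates new generators. Our constructions have to keep the number of these under control. Hardness results on supports of vertices, which are close in spirit to Theorem~\ref{th:support}, go back to Murty \cite{murty}; see also \cite{begt}.

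Section~\ref{se:prelim} fixes the terminology, and Section~\ref{se:exact} contains the exact conditions. Supports are treated in Section~\ref{se:supports}, the cube in Section~\ref{se:cube}, and the orthant and $\R^n$ in Section~\ref{se:orthant}. Open questions are collected in Section~\ref{se:outlook}.

\section{Preliminaries}\label{se:prelim}

We write $[k]=\{1,\dots,k\}$, denote unit vectors by $e^{(i)}$, and let $\oneb_T$ be the indicator vector of a set $T$. The set $X$ is always a full-dimensional polyhedron.

\subsection{Circuits and reduced circuits}
For a non-zero $\nu\in N_\beta$, we call $\beta$ the \emph{negative index} and put $\nu^+=\{\alpha:\nu_\alpha>0\}$. The pair $(\nu^+,\beta)$ is the \emph{signed support}. The vector is \emph{normalized} if $\nu_\beta=-1$, and circuits are always counted in normalized form. If $\sigma_X(-\cA\nu)$ is finite, set $\hat\nu=(\nu,\sigma_X(-\cA\nu))$. Let $G_X(\cA)$ be the cone generated by $(\zerob,1)$ and the vectors $\hat\nu$ of all $X$-circuits $\nu$. An $X$-circuit $\nu$ is \emph{reduced} if $\hat\nu$ spans an extreme ray of $G_X(\cA)$.

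\begin{proposition}[{\cite[Sections~3 and~5]{mnt}}]\label{pr:mnt}
\leavevmode
\begin{enumerate}
\item The cone $G_X(\cA)$ is polyhedral and pointed. It contains $\hat\nu$ for every $\nu\in\bigcup_\beta N_\beta$ with $\sigma_X(-\cA\nu)<\infty$.
\item Every element of $C_X(\cA)$ is a sum of non-negative monomials and of $X$-AGE signomials, each of which is supported on the support of a reduced $X$-circuit.
\end{enumerate}
\end{proposition}

\subsection{Enumeration problems}
In algorithmic statements, $\cA$ is rational and $n$ is part of the input. A listing algorithm is \emph{output-polynomial} if its running time is polynomial in the input size and the number of listed objects. It runs in \emph{incremental polynomial time} if, after $t$ outputs, it finds the next one or stops in time polynomial in the input size and $t$. By interrupting an output-polynomial algorithm, one can, for any given $N$ and in time polynomial in the input size and $N$, either list all objects or conclude that there are more than $N$.

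Deciding whether a $k$-partite graph with $m$ vertices has a $k$-clique is W[1]-complete \cite[Chapter~13]{cygan}. Thus, unless $\mathrm{FPT}=\mathrm W[1]$, this cannot be done in time $f(k)m^{O(1)}$ for any computable function $f$.

\section{Exact conditions for circuits and for reducedness}\label{se:exact}

Let $\lambda\in N_\beta$ be normalized with $\sigma_X(-\cA\lambda)<\infty$. Denote by $K_\lambda$ the outer normal cone of $X$ which contains $-\cA\lambda$ in its relative interior. It is pointed, because $X$ is full-dimensional. Set
\begin{align*}
 L_\lambda&=\{\nu\in\R^\cA:\ \supp\nu\subset\supp\lambda,\ \oneb^T\nu=0,\ \cA\nu\in\lin K_\lambda\},\\
 \Pi_\lambda&=\conv(\lambda^+)+K_\lambda .
\end{align*}
Note that $\lambda\in L_\lambda$ and $\supp\lambda\subset\Pi_\lambda$.

\begin{proposition}\label{pr:exact}
\leavevmode
\begin{enumerate}
\item The vector $\lambda$ is an $X$-circuit if and only if $L_\lambda=\R\lambda$.
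\item An $X$-circuit $\lambda$ is reduced if and only if $\cA\cap\Pi_\lambda=\supp\lambda$.
\end{enumerate}
\end{proposition}

Part (1) restates the description by normal fans in \cite[Theorem~3.7]{mnt}; for the orthant compare \cite[Theorem~4.5]{nt}. For $X=\R^n$, part (2) is due to \cite{fdw,knt}. Its ``only if'' direction, with the ray $-\R_+\cA\lambda$ in place of $K_\lambda$, is \cite[Theorem~6.2]{nt}.

\begin{proof}
Choose $x^*$ in the relative interior of the face of $X$ with normal cone $K_\lambda$. Then $\sigma_X(y)\ge y^Tx^*$, with equality exactly for $y\in K_\lambda$. Consequently,
\begin{equation}\label{eq:conformal}
 \hat\lambda=\sum_t\hat\nu^{(t)}+(\zerob,c),\ c\ge0
 \quad\Longrightarrow\quad c=0\ \text{ and }\ -\cA\nu^{(t)}\in K_\lambda\text{ for all }t.
\end{equation}

(1) Let $\nu\in L_\lambda\setminus\R\lambda$. For small $\varepsilon>0$, the vectors $\lambda\pm\varepsilon\nu$ lie in $N_\beta$ and are mapped by $-\cA$ into $K_\lambda$, where $\sigma_X$ is linear. So $\lambda$ is not a circuit. Conversely, if $\lambda$ is not a circuit, then $\hat\lambda=\hat\nu^{(1)}+\hat\nu^{(2)}$ with non-proportional $\nu^{(1)},\nu^{(2)}\in N_\beta$. Their supports lie in $\supp\lambda$, so both belong to $L_\lambda$ by \eqref{eq:conformal}.

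(2) Suppose that $\gamma\in\cA\cap\Pi_\lambda$ is not in $\supp\lambda$. Write $\gamma\in\cA\theta+K_\lambda$ with a probability vector $\theta$ on $\lambda^+$, and put $\mu=\theta-e^{(\gamma)}\in N_\gamma$. For small $\varepsilon>0$, the vector $\nu=\lambda-\varepsilon\mu$ lies in $N_\beta$, and both $-\cA\mu$ and $-\cA\nu$ lie in $K_\lambda$. Hence $\hat\lambda=\hat\nu+\varepsilon\hat\mu$, and $\lambda$ is not reduced by Proposition~\ref{pr:mnt}.

Now let $\cA\cap\Pi_\lambda=\supp\lambda$, and consider a decomposition as in \eqref{eq:conformal} with $X$-circuits $\nu^{(t)}$. Let $U$ be the union of their supports. The polyhedron $Q=\conv(U)+K_\lambda$ is pointed, and its vertices belong to $U$. By \eqref{eq:conformal}, the negative index $\gamma$ of any $\nu^{(t)}$ lies in $\conv(U\setminus\{\gamma\})+K_\lambda$, so it is not a vertex. Therefore, at a vertex of $Q$, all $\nu^{(t)}$ are non-negative and one is positive, which means that the vertex belongs to $\lambda^+$. It follows that $U\subset Q\subset\Pi_\lambda$, and so $U\subset\supp\lambda$. Thus $\nu^{(t)}\in L_\lambda=\R\lambda$ and $\hat\nu^{(t)}\in\R\hat\lambda$ for all $t$. Since $G_X(\cA)$ is pointed, $\hat\lambda$ spans an extreme ray.
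\end{proof}

We mostly use the following form.

\begin{corollary}\label{co:use}
Let $\lambda$ be a normalized reduced $X$-circuit with negative index $\gamma$, let $\theta$ be a probability vector on $\lambda^+$, and let $q\in\cA$ lie in $\cA\theta+K_\lambda$. Then either $\theta=e^{(q)}$, or $q=\gamma$ and $\lambda=\theta-e^{(\gamma)}$.
\end{corollary}

\begin{proof}
We have $q\in\supp\lambda$, and hence $\theta-e^{(q)}\in L_\lambda=\R\lambda$. Now compare the entries at $\gamma$.
\end{proof}

Call a coordinate $j\in[n]$ \emph{balanced} if $(\cA\lambda)_j=0$. For the cube,
\begin{equation}\label{eq:K}
 K_\lambda=\cone\{-\sgn((\cA\lambda)_j)\,e^{(j)}\,:\,j\in[n]\}.
\end{equation}
So $\lambda$ is a circuit if and only if, among the vectors supported in $\supp\lambda$ with entry sum zero, it is determined up to scaling by the equations $(\cA\nu)_j=0$ of the balanced coordinates. For the orthant, $\sigma_X(-\cA\lambda)$ is finite exactly if $\cA\lambda\ge\zerob$. In that case it is zero, and \eqref{eq:K} holds again. For $X=\R^n$ we have $K_\lambda=\{\zerob\}$.

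In all three cases, normalized circuits have polynomial encoding length by Cramer's rule. Moreover, linear algebra and linear programming decide in polynomial time whether a given vector is a circuit and whether it is reduced. This accounts for all claims of membership in NP, coNP and \#P below.

\begin{example}
Let $X=[-1,1]^2$, let $\cA=\{(0,0)^T,(1,0)^T,(1,1)^T\}$ and $\lambda=(-1,0,1)^T$. Then $\Pi_\lambda=(1,1)^T-\R^2_+$ contains $(1,0)^T$, so $\lambda$ is not reduced. The ray $(1,1)^T-\R_+\cA\lambda$ misses this point.
\end{example}

\section{$X$-circuits with a prescribed support}\label{se:supports}

In \cite[Example~3.2]{nt}, two circuits of a planar cone share a signed support. For the cube, the extent of this ambiguity can be determined exactly.

\begin{proposition}\label{pr:multiplicity}
Let $X=[-1,1]^n$ and $2\le s\le n+1$. A signed support with $s$ positive entries carries at most $\binom n{s-1}$ circuits. The bound is attained for a suitable $\cA$, with all these circuits reduced.
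\end{proposition}

\begin{proof}
Each such circuit is determined by $s-1$ of its balanced coordinates, which gives the bound. For sharpness, take $n$ hyperplanes in general position in $\{\theta\in\R^s:\oneb^T\theta=1\}$ such that all $\binom n{s-1}$ vertices of the arrangement are positive vectors. Linear forms defining the hyperplanes are the rows of an $n\times s$ matrix. The kernel of any $s-1$ rows is spanned by a positive vector, so the columns are distinct and non-zero. Let $\cA$ consist of the columns and of $\beta=\zerob$. By Proposition~\ref{pr:exact}, each vertex gives a circuit with support $\cA$, and this circuit is reduced.
\end{proof}

For $X=\R^n$, one linear system decides whether a signed support carries a circuit. With constraints, no comparable test exists unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:support}
Let $X$ be the cube or the orthant. Given $\cA$ and $\beta\in\cA$, it is NP-complete to decide whether there is an $X$-circuit with signed support $(\cA\setminus\{\beta\},\beta)$, and it is \#P-complete to count these circuits. This holds even for affinely independent $\cA\subset\{-1,0,1\}^n$, and equally for reduced circuits.
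\end{theorem}

\begin{proof}
Take a 3-CNF formula with literals $\ell_i,\bar\ell_i$ for $i\in[k]$ and with $r$ clauses, each consisting of three distinct literals. We introduce $s=3+2k+r$ unknowns: $t_1,t_2,t_3$, one unknown $q_\ell$ for each literal, and one unknown $u_C$ for each clause. With $t=t_1+t_2+t_3$, consider the linear forms
\begin{gather}
 t_1-t_2,\qquad t_2-t_3,\qquad q_{\ell_i}+q_{\bar\ell_i}-t\quad(i\in[k]),\qquad \sum_{\ell\in C}q_\ell-t-u_C\quad(\text{all }C),\label{eq:rows1}\\
 q_{\ell_i}-t_1,\qquad t_1+t_2-q_{\ell_i}\quad(i\in[k]).\label{eq:rows2}
\end{gather}
They are the rows of a matrix with entries in $\{-1,0,1\}$. The two forms in \eqref{eq:rows2} add up to $t_2$. So if all forms vanish, then $t_2=0$, and successively all unknowns vanish. Thus the columns are linearly independent. Let $\cA$ consist of the columns and of $\beta=\zerob$.

A positive vector of unknowns extends to a circuit for the cube if and only if the forms vanishing on it have rank $s-1=2+2k+r$. As $t_2>0$, at most one form of each pair in \eqref{eq:rows2} vanishes. Hence all $2+k+r$ forms in \eqref{eq:rows1} and one form of each pair have to vanish.

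Each such choice of forms has a one-dimensional solution space. After scaling, $t_1=t_2=t_3=1$ and $\{q_{\ell_i},q_{\bar\ell_i}\}=\{1,2\}$. Declare $\ell$ true if $q_\ell=2$. Then $u_C$ is the number of true literals in $C$, so the solution is positive exactly if the assignment satisfies the formula. This is a bijection between the circuits in question and the satisfying assignments. All forms are non-negative on these solutions, so the circuits for the orthant are the same. They are reduced because their support is all of $\cA$.
\end{proof}

\section{The cube $X=[-1,1]^n$}\label{se:cube}

In this section, $X$ is the cube. We first show that its circuits are easy to list. The method combines pairs as in the double description method \cite{mrtt}. For circuits of matroids, an analogous closure procedure is analyzed in \cite{kbegm}.

\begin{theorem}\label{th:all}
The $X$-circuits with a given negative index $\beta$, and hence all $X$-circuits, can be listed in incremental polynomial time.
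\end{theorem}

\begin{proof}
Start with the circuits $e^{(\alpha)}-e^{(\beta)}$ for $\alpha\ne\beta$. For each pair $\mu,\mu'$ in the list and each $j$ with $(\cA\mu)_j>0>(\cA\mu')_j$, compute the point of the segment $[\mu,\mu']$ at which $j$ is balanced. Add it to the list if it is a new circuit. A list of length $t$ gives rise to at most $nt^2$ tests.

We show by induction on $s=|\lambda^+|$ that every normalized circuit $\lambda\in N_\beta$ is found. Let $s\ge2$, and let $\Delta$ be the $(s-1)$-simplex of normalized vectors in $N_\beta$ supported in $\supp\lambda$. There are $s-1$ balanced coordinates whose equations define the point $\lambda$ in the affine hull of $\Delta$. Omitting one of them, say $j$, leaves a line. It meets the boundary of $\Delta$ in two points $\mu,\mu'$ of smaller support. Each of them is determined on the line by the vanishing of an entry, so it is a circuit by Proposition~\ref{pr:exact}. Finally, $(\cA\mu)_j$ and $(\cA\mu')_j$ have opposite signs, and the corresponding test produces $\lambda$.
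\end{proof}

\subsection*{Reduced circuits with a prescribed negative index}

The lower bounds use supports $\cA\subset\R^k\times\{0,1\}^B$ for a finite set $B$. We write $\alpha=(y(\alpha),z(\alpha))$, call $y(\alpha)$ the \emph{position} and $z(\alpha)$ the \emph{label}, and identify labels with subsets of $B$. Labels impose no equations on a circuit, but they influence whether it is reduced.

\begin{lemma}\label{le:labels}
Let $\lambda\in N_\gamma$ be normalized.
\begin{enumerate}
\item A balanced label coordinate is constant on $\supp\lambda$. Hence a circuit $\lambda$ is determined by its signed support and its balanced position coordinates, and at least $|\lambda^+|-1$ of the latter are non-constant on $\supp\lambda$.
\item Let $\theta$ be a probability vector on $\lambda^+$. A point $q\in\cA$ lies in $\cA\theta+K_\lambda$ if and only if $(y(q)-y(\cA\theta),\zerob)\in K_\lambda$ and $q$ agrees with all points of $\supp\theta$ in every label coordinate in which it differs from $\gamma$.
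\end{enumerate}
\end{lemma}

The label condition in (2) always holds if $z(q)=z(\gamma)$. If $z(\gamma)=\emptyset$, it says that $z(q)\subset z(\alpha)$ for all $\alpha\in\supp\theta$.

\begin{proof}
Consider a label coordinate $b$. By symmetry, we may assume $\gamma_b=0$. If $b$ is balanced, then it vanishes on $\lambda^+$, which gives (1). By \eqref{eq:K}, membership in (2) can be tested coordinatewise. For balanced $b$ it requires $q_b=0$, and for unbalanced $b$ it requires $q_b\le(\cA\theta)_b$. In both cases, $q_b=0$ is allowed, and $q_b=1$ is allowed exactly if $\alpha_b=1$ for all $\alpha\in\supp\theta$.
\end{proof}

\begin{theorem}\label{th:fixed}
It is NP-complete to decide whether a given $\beta\in\cA$ is the negative index of a reduced $X$-circuit $\lambda$ with $|\lambda^+|\ge2$, even for affinely independent $\cA\subset\{-1,0,1\}^n$. Hence the reduced $X$-circuits with a given negative index cannot be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$.
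\end{theorem}

\begin{proof}
Take a CNF formula in $k$ variables, and add the clauses $\{\ell_i,\bar\ell_i\}$ for $i\in[k]$. Let $B$ consist of the literals and the clauses, and let $\cA$ consist of the points
\[
 \beta=(\zerob,\emptyset),\quad
 \omega=(\oneb,\{\text{all clauses}\}),\quad
 p_C=(\zerob,\{C\}),\quad
 a_\ell=(-e^{(i)},\{\ell\}\cup\{C:\ell\notin C\}),
\]
where $C$ is a clause and $\ell\in\{\ell_i,\bar\ell_i\}$. The non-zero points are linearly independent.

Let $\lambda\in N_\beta$ be normalized and reduced with $|\lambda^+|\ge2$. Some position coordinate is balanced and non-constant on the support, so $\omega\in\lambda^+$. For each variable that has a literal $\ell$ with $a_\ell\in\lambda^+$, choose one such literal. For all other variables $j$ we have $(\cA\lambda)_j>0$, that is, $-e^{(j)}\in K_\lambda$. Let $\theta$ be uniform on $\omega$ and the chosen points $a_\ell$. Then $\beta\in\cA\theta+K_\lambda$ by Lemma~\ref{le:labels}, and so $\lambda=\theta-e^{(\beta)}$ by Corollary~\ref{co:use}. If a clause $C$ contained no chosen literal, then also $p_C\in\cA\theta+K_\lambda$, which is impossible. So the chosen literals form a satisfying assignment.

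Conversely, take a satisfying assignment, and let $\lambda\in N_\beta$ be normalized and uniform on $\omega$ and the points $a_\ell$ of the true literals. All position coordinates are balanced, and the positions $\oneb,-e^{(1)},\dots,-e^{(k)}$ are affinely independent. So $\lambda$ is a circuit. If $a_\ell\in\Pi_\lambda$, then the label element $\ell$ shows that $a_\ell\in\lambda^+$. If $p_C\in\cA\theta+K_\lambda$, then the position forces $\theta$ to be uniform on $\lambda^+$, and the label forces $C$ to be violated. Thus $\lambda$ is reduced.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem~6.2]{nt} yields an affine dependence in $\cA$, so it never holds for these supports. For an unsatisfiable formula, each of the $3^k-1$ non-empty partial assignments gives a circuit which passes that test and is not reduced.
\end{remark}

\subsection*{All reduced circuits}

Theorem~\ref{th:fixed} does not settle the enumeration of all reduced circuits, since the auxiliary points $p_C$ are themselves negative indices of many reduced circuits. The next construction contains enough further points to decompose these circuits, together with those created by the further points.

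\begin{theorem}\label{th:cube}
Let $H$ be a $k$-partite graph with $m$ vertices and $k\ge2$ non-empty parts. In time $2^{O(k)}m^{O(1)}$ one can construct a rational support $\cA$ and a point $\beta\in\cA$ with the following properties.
\begin{enumerate}
\item The reduced $X$-circuits $\lambda\in N_\beta$ with $|\lambda^+|\ge2$ are in bijection with the $k$-cliques of $H$.
\item There are at most $2^{O(k^2)}m^{10}$ further reduced $X$-circuits.
\end{enumerate}
\end{theorem}

We draw the algorithmic conclusion first.

\begin{corollary}\label{co:cube}
Unless $\mathrm{FPT}=\mathrm W[1]$, the reduced $[-1,1]^n$-circuits of a given support cannot be listed in output-polynomial time.
\end{corollary}

\begin{proof}
Let $N$ be the bound in (2). In time $2^{O(k^2)}m^{O(1)}$, such an algorithm either lists all reduced circuits or shows that there are more than $N$. In the first case we inspect the list. In the second case $H$ has a $k$-clique.
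\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cube}]
\emph{The support.} Let $V=V_1\cup\dots\cup V_k$ be the vertex set. A \emph{non-edge} is a non-adjacent pair of vertices from different parts. Let $\mathcal T$ consist of the non-edges, the numbers $i\in[k]$ and an extra symbol $*$, and let $B$ be the disjoint union of $\mathcal T$ and $V$. For $\tau\in B$, define $I_\tau\subset[k]$ by
\[
 I_\tau=\begin{cases}
 \{i,j\}&\text{if $\tau$ is a non-edge between $V_i$ and $V_j$,}\\
 \{i\}&\text{if }\tau=i\in[k],\\
 \emptyset&\text{if $\tau=*$ or $\tau\in V$.}
 \end{cases}
\]
For $\tau\in\mathcal T$ put $z_\tau=\{\tau\}$, and for $v\in V_i$ put
\[
 z_v=\{v\}\cup\{\tau\in\mathcal T:i\notin I_\tau\}\cup\{\text{non-edges containing }v\}.
\]
In particular, $*\in z_v$ and $i\notin z_v$. The set $\cA\subset\R^k\times\{0,1\}^B$ consists of
\begin{align*}
 \beta&=(\zerob,\emptyset),\qquad \omega=(\oneb,\mathcal T\setminus\{*\}),\\
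 a_v&=(-e^{(i)},z_v)&&\text{for }i\in[k],\ v\in V_i,\\
 s(\tau,T,d)&=(\tfrac1d\oneb_T,z_\tau)&&\text{for }\tau\in B,\ T\subset[k]\setminus I_\tau,\ d\in[k+1-|T|].
\end{align*}
For $T=\emptyset$, the different values of $d$ give the same point. We call $a_v$ a \emph{leaf of level $i$} and $s(\tau,T,d)$ a \emph{state of type $\tau$}. Every point other than a leaf has a position $\frac1d\oneb_T$ with $d\le k+1-|T|$. There are at most $(k+1)2^k$ states of each type, so $|\cA|=O(k2^km^2)$.

\smallskip
\emph{Removing levels.} Let $\lambda$ be a normalized reduced circuit with negative index $\gamma$. Suppose that $p\in\lambda^+$ has position $\frac1d\oneb_T$. Let $D\subset T$ be such that, for each $j\in D$, either $\lambda^+$ contains a leaf of level $j$ or $y_j(\gamma)=0$. Choose one leaf in $\lambda^+$ for each level in $D$ that has one, say $r$ leaves in total. Let $\theta$ have weight $\frac d{d+r}$ on $p$ and weight $\frac1{d+r}$ on each chosen leaf. The coordinates of $y(\cA\theta)$ at the chosen levels vanish. For any other $j\in D$, the coordinate $y_j$ is non-negative on $\lambda^+$, positive at $p$ and zero at $\gamma$, so $-e^{(j)}\in K_\lambda$. Hence the position
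\begin{equation}\label{eq:remove}
 \tfrac1{d+r}\,\oneb_{T\setminus D},\qquad\text{where } d+r\le k+1-|T\setminus D|,
\end{equation}
satisfies the position condition of Lemma~\ref{le:labels}(2) for $\theta$. We refer to this step as \emph{removing $D$ from $p$}. We now distinguish three cases.

\smallskip
\emph{Case 1: $\gamma=\omega$.} Each position coordinate attains its maximum over $\cA$ at $\omega$. If it is balanced, it is therefore constant on $\supp\lambda$. By Lemma~\ref{le:labels}, $|\lambda^+|=1$.

\smallskip
\emph{Case 2: $\gamma$ is a leaf or a state.} Then $z(\gamma)=z_\tau$ for some $\tau\in B$, and $y_j(\gamma)=0$ for $j\in I_\tau$. We claim that, if $|\lambda^+|\ge5$, then $\lambda^+$ consists of states of type $\tau$ and at most one leaf.

Let $p\in\lambda^+$ be a point other than a leaf, with position $\frac1d\oneb_T$. Put $D=T\cap I_\tau$. If $T$ contains the level of a leaf in $\lambda^+$, add one such level to $D$. Removing $D$ from $p$ shows that the state $q=s(\tau,T\setminus D,d+r)$ lies in $\cA\theta+K_\lambda$, because it has the same label as $\gamma$. Since $|\supp\theta|\le4$, Corollary~\ref{co:use} gives $\theta=e^{(q)}$, that is, $r=0$ and $p=q$. So $p$ is a state of type $\tau$, and $y_i(p)=0$ for every level $i$ of a leaf in $\lambda^+$.

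Suppose that $\lambda^+$ contains two leaves $a\ne a'$. If their levels differ and $i$ is one of them, then the $\lambda$-weighted average of $y_i$ over $\lambda^+$ lies strictly between $-1$ and $0$. No point of $\cA$ has such a coordinate, so $i$ is not balanced. Together with Lemma~\ref{le:labels}(1), this shows that $a$ and $a'$ agree in all balanced coordinates, whether or not their levels differ. Then $e^{(a)}-e^{(a')}\in L_\lambda$, contrary to Proposition~\ref{pr:exact}. This proves the claim.

\smallskip
\emph{Case 3: $\gamma=\beta$.} Assume $|\lambda^+|\ge2$. Some position coordinate $i$ is balanced and non-constant on the support. So $\lambda^+$ contains a leaf of level $i$ and a point $p$ with position $\frac1d\oneb_T$, where $i\in T$.

Suppose that $p$ is a state of type $\tau$. Put $\tau'=\tau$ if $\tau\in\mathcal T$, and $\tau'=*$ otherwise. Since $i\notin I_{\tau'}$, the element $\tau'$ belongs to the labels of $p$ and of the leaf. Removing $\{i\}$ from $p$ gives $s(\tau',T\setminus\{i\},d+1)\in\cA\theta+K_\lambda$ with $|\supp\theta|=2$. This contradicts Corollary~\ref{co:use}. Hence $p=\omega$.

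We apply Corollary~\ref{co:use} three more times. If $\lambda^+$ had no leaf of some level $j$, then removing $\{j\}$ from $\omega$ would give $s(j,[k]\setminus\{j\},1)\in\omega+K_\lambda$, which is impossible. So we can choose leaves $a_{v_j}\in\lambda^+$ with $v_j\in V_j$ for all $j$. Removing $[k]$ from $\omega$ gives $\beta\in\cA\theta+K_\lambda$, and thus
\begin{equation}\label{eq:clique}
 \lambda=\frac1{k+1}\Big(e^{(\omega)}+\sum_{j=1}^ke^{(a_{v_j})}\Big)-e^{(\beta)}.
\end{equation}
If some $\tau=\{v_i,v_j\}$ were a non-edge, it would belong to the labels of $\omega$, $a_{v_i}$ and $a_{v_j}$. Removing $\{i,j\}$ from $\omega$ would give $s(\tau,[k]\setminus\{i,j\},3)\in\cA\theta+K_\lambda$, which is impossible as well. Hence $v_1,\dots,v_k$ form a clique.

\smallskip
\emph{Cliques give reduced circuits.} Define $\lambda$ by \eqref{eq:clique} for a clique. All position coordinates are balanced and the positions of $\lambda^+$ are affinely independent, so $\lambda$ is a circuit. Let $q\in\cA$ lie in $\cA\theta+K_\lambda$ for a probability vector $\theta$ on $\lambda^+$. By Lemma~\ref{le:labels},
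\[
 y_j(q)=\theta_\omega-\theta_{a_{v_j}}\ \text{ for }j\in[k],\qquad z(q)\subset z(\alpha)\ \text{ for }\alpha\in\supp\theta.
\]
If $q=a_v$, the label element $v$ shows that $q\in\lambda^+$. Suppose that $q$ is a state of type $\tau$. From $y(q)\ge\zerob$ we get $\theta_\omega>0$, and then $\theta_{a_{v_j}}=\theta_\omega>0$ for $j\in I_\tau$. Since $*\notin z(\omega)$, the type $\tau$ is neither $*$ nor a vertex. It is not a number $j$, because $j\notin z_{v_j}$. If it is a non-edge between $V_i$ and $V_j$, then $\tau\in z_{v_i}\cap z_{v_j}$ forces $\tau=\{v_i,v_j\}$, but this pair is an edge. So $\Pi_\lambda$ contains no state, and $\lambda$ is reduced. This proves (1).

\smallskip
\emph{Counting.} By Lemma~\ref{le:labels}(1), every circuit has $|\lambda^+|\le k+1$, and a signed support carries at most $2^k$ circuits. So at most $2^k|\cA|^5$ circuits have $|\lambda^+|\le4$. All other reduced circuits come from cliques or fall under the claim in Case~2. The number of the latter is at most
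\[
 2^k\,|\cA|\,(m+1)\,\big((k+1)2^k+1\big)^{k+1}.
\]
This proves (2).
\end{proof}

\section{The orthant and the unconstrained case}\label{se:orthant}

For the orthant, the coordinates act as inequalities $\cA\nu\ge\zerob$, which can be used to exclude unwanted circuits. This allows a construction of polynomial size.

\begin{theorem}\label{th:orthant}
Let a CNF formula with $k\ge2$ variables and $r\ge1$ clauses be given, where no clause contains complementary literals. In polynomial time one can construct a support $\cA\subset\mathbb Z^n$, with entries of absolute value at most $k(k+1)$, whose reduced $\R^n_+$-circuits are exactly the following:
\begin{enumerate}
\item an explicit list of at most $r(2k+2)$ circuits with two or three support points;
\item one circuit with $k+2$ support points for each satisfying assignment.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The generators.} We use the standard acyclic network whose paths describe the ways to violate a clause. Its nodes are $\beta$, $\omega$ and the pairs $(C,j)$, where $C$ is a clause and $0\le j\le k$. Their heights are $h(\beta)=0$, $h(C,j)=j$ and $h(\omega)=k$. For each clause $C$ there are the \emph{short arcs}
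\[
 \beta\to(C,0),\qquad (C,i-1)\xrightarrow{\ \ell\ }(C,i)\ \text{ for }i\in[k],\ \ell\in\{\ell_i,\bar\ell_i\}\setminus C,\qquad (C,k)\to\omega,
\]
where the arcs of the second kind are marked with the literal $\ell$. For each assignment we add a \emph{long arc} $\beta\to\omega$, marked with its $k$ true literals.

Let $E$ be the set of all nodes and literals. The \emph{vector} of an arc $u\to u'$ is $e^{(u')}-e^{(u)}+\sum_\ell e^{(\ell)}\in\R^E$, where $\ell$ runs over its marks. Let $\Gamma$ be the cone generated by these vectors. It is pointed, because the network is acyclic.

We claim that the extreme rays of $\Gamma$ are given by the short arcs and by the long arcs of the satisfying assignments. If an assignment violates $C$, then its vector is the sum along a path of short arcs through the nodes $(C,j)$. Discard these long arcs. Now write the vector of a remaining arc $g$ as a non-negative combination of the vectors of remaining arcs. The coefficients form a unit flow from the tail of $g$ to its head. This flow decomposes into paths, all of whose marks are marks of $g$. If $g$ is short, the only such path is $g$ itself. The same holds if $g$ is long, because a path through the nodes $(C,j)$ would show that the assignment violates $C$. This proves the claim.

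\smallskip
\emph{A small system.} Consider the following conditions on $\xi\in\R^E$, where $u$ denotes nodes, $i\in[k]$ and $\ell\in\{\ell_i,\bar\ell_i\}$:
\begin{align}
 &\sum_u\xi_u=0,\qquad \xi_{\ell_i}+\xi_{\bar\ell_i}=\sum_{h(u)\ge i}\xi_u,\label{eq:s1}\\
 &\xi_\beta\le0,\qquad \xi_\beta+\sum_{j=0}^k\xi_{(C,j)}\le0\quad\text{for all }C,\label{eq:s2}\\
 &\xi_\ell\ge\sum_{C\ni\bar\ell}\ \sum_{j\ge i}\xi_{(C,j)},\label{eq:s3}\\
 &\xi_\ell\ge-\sum_{j<i}\xi_{(C,j)}\quad\text{for all }C\ni\bar\ell.\label{eq:s4}
\end{align}
Every arc vector satisfies them. For \eqref{eq:s3} and \eqref{eq:s4}, note that the right-hand side is positive only for an arc $(C,i-1)\to(C,i)$ with $\bar\ell\in C$. It then equals $1$, and this arc is marked with $\ell$.

We show conversely that every solution $\xi$ with at most one negative entry lies in $\Gamma$. If $\xi_\beta$ and all $\xi_{(C,j)}$ are non-negative, they vanish by \eqref{eq:s2}. Then \eqref{eq:s1} and \eqref{eq:s3} give $\xi=\zerob$. After scaling, two cases remain.

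Let $\xi_\beta=-1$. The entries at the other nodes form a probability distribution. Draw a node $u$ from it, and choose a literal of each variable $i\le h(u)$ as follows. If $u=(C,j)$ and $C$ contains a literal $\bar\ell$ of this variable, choose $\ell$. The total probability of these forced choices of $\ell$ is the right-hand side of \eqref{eq:s3}. By \eqref{eq:s1}, the slacks of \eqref{eq:s3} for $\ell_i$ and $\bar\ell_i$ add up to the probability that a choice for variable $i$ is needed and is not forced. In that event, choose in proportion to the two slacks. Then $\xi$ is the expectation of $e^{(u)}-e^{(\beta)}+\sum_{\ell\text{ chosen}}e^{(\ell)}$. This random vector belongs to a long arc if $u=\omega$, and to a path of short arcs otherwise. So $\xi\in\Gamma$.

Let $\xi_{(C,j)}=-1$. By \eqref{eq:s2}, the entries at $\beta$ and at the nodes of all other clauses vanish. Thus \eqref{eq:s1} gives
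\[
 \xi_{\ell_i}+\xi_{\bar\ell_i}=-\sum_{j'<i}\xi_{(C,j')}\qquad\text{for all }i\in[k].
\]
Together with \eqref{eq:s4}, this shows that $\xi$ vanishes on the literals of $C$. Give each arc $(C,i-1)\to(C,i)$ with mark $\ell$ the coefficient $\xi_\ell$, and give the arc $(C,k)\to\omega$ the coefficient $\xi_\omega$. By the displayed identity and \eqref{eq:s1}, this non-negative combination equals $\xi$. So again $\xi\in\Gamma$.

\smallskip
\emph{The support.} Write \eqref{eq:s1}--\eqref{eq:s4} as $M\xi\ge\zerob$, where $M$ has entries in $\{-1,0,1\}$ and columns $M_b$ for $b\in E$. Put $w_u=h(u)+1$ for a node $u$, and $w_\ell=i(i+1)$ for a literal $\ell$ of variable $i$. Let $\cA$ have the columns $w_bM_b$. Under the substitution $\nu_b=\xi_b/w_b$ we have $\cA\nu=M\xi$. Since $\frac1i=\frac1{i+1}+\frac1{i(i+1)}$, every arc vector becomes a vector with entry sum zero and one negative entry. Therefore the vectors $\nu$ with entry sum zero, one negative entry and $\cA\nu\ge\zerob$ generate precisely the image $\Gamma'$ of $\Gamma$.

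The columns of $\cA$ are distinct, since two equal columns would give a line in $\Gamma'$. By Proposition~\ref{pr:mnt}, $G_{\R^n_+}(\cA)=\Gamma'\times\R_+$. The theorem now follows from the description of the extreme rays of $\Gamma$.
\end{proof}

A projective transformation carries the result over to the unconstrained case. While \cite[Theorem~4.5]{nt} relates the circuits for the orthant to the affine circuits of all coordinate projections, a single configuration with $n$ extra points is enough.

\begin{lemma}\label{le:projective}
For each finite $\cA\subset\mathbb Q^n$, one can compute in polynomial time a set $\tilde\cA\subset\mathbb Q^n$ of $|\cA|+n$ points and a linear map which takes the reduced $\R^n_+$-circuits of $\cA$ bijectively, up to scaling, to the reduced $\R^n$-circuits of $\tilde\cA$.
\end{lemma}

\begin{proof}
After a translation, $\cA\subset-\R^n_+$. Put $w_\alpha=1-\oneb^T\alpha\ge1$, and let $\tilde\cA$ consist of the distinct points $\alpha/w_\alpha$ for $\alpha\in\cA$ and $-e^{(j)}$ for $j\in[n]$. The map $\nu\mapsto((w_\alpha\nu_\alpha)_\alpha,\cA\nu)$ is an isomorphism from $\{\nu:\oneb^T\nu=0\}$ onto the space of affine dependences of $\tilde\cA$. The points $-e^{(j)}$ are vertices of $\conv\tilde\cA$, so none of them carries the only negative entry of a dependence. Hence the dependences with exactly one negative entry correspond to the non-zero $\nu\in\bigcup_\beta N_\beta$ with $\cA\nu\ge\zerob$. The cones generated by these two sets of vectors correspond to each other, and so do their extreme rays.
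\end{proof}

\begin{corollary}\label{co:orthant}
Let $X=\R^n_+$ or $X=\R^n$. It is coNP-complete to decide whether a given list of reduced $X$-circuits of $\cA$ is complete. Unless $\mathrm P=\mathrm{NP}$, the reduced $X$-circuits cannot be listed in output-polynomial time.
\end{corollary}

\begin{proof}
The list in Theorem~\ref{th:orthant}(1), or its image under Lemma~\ref{le:projective}, is complete if and only if the formula is unsatisfiable. An output-polynomial algorithm would decide this in polynomial time.
\end{proof}

There is also a consequence which concerns only the SAGE cone itself.

\begin{corollary}
Let $X=\R^n_+$. It is coNP-complete to decide whether $C_X(\cA)$ is generated by the $X$-AGE signomials on $\cA$ with at most three terms.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:orthant}, it suffices to show that this holds exactly if all reduced circuits have at most three support points. Sufficiency follows from Proposition~\ref{pr:mnt}(2). For necessity, let $\lambda$ be reduced. The signomial $f=\sum_\alpha\lambda_\alpha\exp(\alpha^Tx)$ is $X$-AGE by the arithmetic-geometric inequality, and $f(\zerob)=0$. In a decomposition of $f$ into $X$-AGE signomials, each summand vanishes at $\zerob$ and has a non-negative gradient there. So its coefficient vector $c$ lies in some $N_\gamma$ and satisfies $\cA c\ge\zerob$. As $\lambda$ is reduced, $c$ is a multiple of $\lambda$.
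\end{proof}

\section{Conclusion and outlook}\label{se:outlook}

For the cube and the orthant, a single vector can be tested in polynomial time for being a reduced circuit. Unless $\mathrm P=\mathrm{NP}$, however, the support conditions of \cite{nt} cannot be completed to a polynomial-time characterization of the supports of circuits. The irredundant decomposition of the conditional SAGE cone can be hard to find even when it is short, and for the cube this difficulty is caused by reducedness alone. These statements concern the listing of circuits. They do not affect optimization by relative entropy programming \cite{mcw} or by generating circuits on demand \cite{papp}.

For the full list of reduced circuits of the cube, we needed the assumption $\mathrm{FPT}\ne\mathrm W[1]$, because the construction uses all subsets of $[k]$. We do not know whether $\mathrm P\ne\mathrm{NP}$ suffices, or whether this list can be produced in time quasi-polynomial in the input and the output. Moreover, our hard supports are highly degenerate, and the complexity for supports in general position remains open.

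\end{document}
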